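\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\title{Local Preference-Based Teaching\\ Is Linear in the VC-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\VCD}{\mathrm{VCdim}}
\newcommand{\LTD}{\mathrm{LTD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\sm}{\setminus}
\newcommand{\eset}{\emptyset}
\newcommand{\seq}{\subseteq}
\newcommand{\ve}{\varepsilon}

\begin{document}

\maketitle

\begin{abstract}
Consider a learner who keeps its hypothesis until an example contradicts it,
and then moves to the first consistent concept in a ranking that depends
only on the hypothesis just abandoned. For optimally chosen rankings, the
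number of examples needed to teach every concept of a class is its
\emph{local} preference-based teaching dimension. Mansouri et al.\ (2019)
bounded this parameter by $O(d^2)$ for classes of VC-dimension $d$. They
obtained a linear bound only for learners whose rankings may also depend on
the entire version space. Their quadratic bound is inherited from the
recursive teaching dimension, for which it has recently been shown to be
tight. We prove that local rankings suffice: every finite class of
VC-dimension $d$ can be taught to a collusion-free local learner with $O(d)$
examples, from any initial hypothesis. This is optimal up to the constant
factor. Following an idea of Simon and Telle, we obtain the teacher from a
saturating matching and fit the learner to that matching. We also show that
$O(\log N/\log\log N)$ examples suffice for every class of $N$ concepts,
which is again optimal.
\end{abstract}

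\section{Introduction} \label{sec:introduction}

In \emph{machine teaching}, the labeled examples that a learner receives are
selected by a teacher who knows the target concept. A basic question is
whether a class of VC-dimension $d$ can always be taught with $O(d)$ examples
when teacher and learner are not allowed to collude. The usual criterion for
the absence of collusion is due to Goldman and Mathias~\cite{GM1996}: further
examples that agree with the learner's hypothesis must not make it change its
mind.

The answer depends on the model. The classical teaching
dimension~\cite{GK1995} is not bounded by any function of $d$. The recursive
teaching dimension $\RTD$~\cite{ZLHZ2011} corresponds to a learner with one
fixed ranking of the concepts~\cite{GRSZ2017}. It is
$O(d^2)$~\cite{HWLW2017}, and so is the no-clash teaching dimension $\NCTD$,
the optimum over all collusion-free batch learners~\cite{KSZ2019}. Hanneke
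and Shaeiri~\cite{HS2026} recently constructed classes for which both
parameters are $\Omega(d^2)$; see also~\cite{QRTD2026,QLB2026}. Linear bounds
for batch teaching are known in models that give up the Goldman--Mathias
criterion~\cite{MSSZ2022,ST2024}.

In sequential teaching, the learner updates its hypothesis after each
example. Chen et al.~\cite{CSMPY2018} introduced \emph{local} preferences,
where the ranking of the concepts depends on the current hypothesis. Mansouri
et al.~\cite{MCVZS2019,MCVZS2020} placed these models in a common framework
by specifying what a collusion-free preference function may depend on. The
worst-case teaching complexity of the resulting families is as follows.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
family & ranking depends on & worst case for VC-dimension $d$ \\
\hline\hline
$\Sigma_{\mathrm{global}}$ ($\RTD$) & nothing &
$\Theta(d^2)$ \cite{HWLW2017,HS2026} \\
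$\Sigma_{\mathrm{gvs}}$ ($\NCTD$) & version space &
$\Theta(d^2)$ \cite{KSZ2019,HS2026} \\
$\Sigma_{\mathrm{local}}$ & current hypothesis &
$O(d^2)$ \cite{MCVZS2019}; here: $\Theta(d)$ \\
$\Sigma_{\mathrm{lvs}}$ & both & $\Theta(d)$ \cite{MCVZS2019} \\
\hline
\end{tabular}
\end{center}
The order of growth for $\Sigma_{\mathrm{local}}$ was left open
in~\cite{MCVZS2019,MCVZS2020}. To our knowledge, no bound in terms of $d$
better than the one inherited from $\RTD$ has been obtained since. The linear
bound for $\Sigma_{\mathrm{lvs}}$ does not carry over, because the learner in
that proof inspects the version space to see which example has arrived. A
local learner only finds out which concept of its current ranking is the
first one to survive.

We prove the following results.
\begin{enumerate}
\item
Every finite class of VC-dimension $d$ can be taught to a local learner with
$O(d)$ examples, whatever the initial hypothesis is. The learner has no ties
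and never abandons a consistent hypothesis. This is
Theorem~\ref{th:main} in Section~\ref{sec:main}.
\item
The bound is optimal up to the constant factor. On the classes
from~\cite{HS2026}, local learners therefore need only about the square root
of the number of examples required by any collusion-free batch learner. See
Section~\ref{subsec:optimal-vc}.
\item
Every class of $N$ concepts can be taught to a local learner with
$(2+o(1))\log N/\log\log N$ examples. For the powerset of an $n$-element set,
the complexity is $\Theta(n/\log n)$. See Section~\ref{subsec:size}.
\end{enumerate}

Our starting point is the work of Simon and Telle~\cite{ST2024} on MAP- and
MLE-based teaching. They view a teacher as a matching that saturates the
concept class in a consistency graph, and they choose the parameters of the
learner after the matching has been found. Their learners can be fitted to an
arbitrary matching. Local learners cannot, so we need a graph whose matchings
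can be realized by rankings and which still satisfies Hall's condition.

We build this graph from \emph{staircases}, that is, from triangular
submatrices of the class. A staircase is a ranking in which each member can
be selected by a single example. A longest staircase has the following
property. If a concept is consistent with only $\varphi \ge 2$ of the
selecting examples, then $d$ examples, together with a suitable ranking,
narrow it down to roughly $\varphi^{O(d)}$ candidates. On the other hand, the
teacher of this concept has $\varphi$ ways to continue. After $O(d)$
staircases, the product of the numbers of choices exceeds the smallest number
of candidates. This yields a fractional matching, and hence a saturating one.

The argument needs the fact that a class without staircases of length greater
than $\varphi$ has at most $\varphi^{O(d)}$ concepts
(Theorem~\ref{th:size-bound}). A staircase is a reversed eluder sequence, as
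studied in~\cite{H2024}, and this fact is a statement of Erd\H{o}s--Hajnal
type~\cite{EH1989}. For graphs of bounded VC-dimension, a near-polynomial
bound of this type is found in~\cite{FPS2019}, a polynomial one
in~\cite{NSS2025}, and one with exponent $d^{O(d)}$ in~\cite{SWZ2026}. Closely
related questions for set systems are treated in~\cite{Hons2025,SST2026}. We
need an exponent that is linear in $d$ and give a full proof, without claiming
priority for this auxiliary result.

\section{Definitions and Notations} \label{sec:definitions}

We begin with notation and three known facts. The teaching model is defined
in Section~\ref{subsec:model}. Logarithms have base $2$, and
$[n] = \{1,\ldots,n\}$.

\paragraph{Concepts and Examples.}
Throughout, $X$ is a finite domain and $C \seq \{0,1\}^X$ is a concept class
with $|C| \ge 2$. An \emph{example} is a pair $z = (x,b) \in X \times \{0,1\}$.
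A concept $c$ is \emph{consistent} with $z$, written $c \models z$, if
$c(x) = b$. Otherwise $z$ \emph{eliminates} $c$. A set $S \seq X$ is
\emph{shattered} by $C$ if every labeling of $S$ extends to a concept of $C$,
and $\VCD(C)$ is the largest size of a shattered set. We identify sets with
their indicator vectors.

\paragraph{Matchings.}
A matching in a finite bipartite graph with vertex sets $V_1$ and $V_2$ is
\emph{$V_1$-saturating} if it covers $V_1$.
\begin{description}
\item[Fact 1:]
If the edges carry non-negative weights that sum to $1$ at each vertex of
$V_1$ and to at most $1$ at each vertex of $V_2$, then there is a
$V_1$-saturating matching.
\end{description}

\paragraph{Shattering in Order.}
Let $A \seq \{0,1\}^n$. We say that $A$ \emph{shatters $S \seq [n]$ in order}
if, for every $p \in [n+1]$, the set $S \cap \{p,\ldots,n\}$ is shattered by a
non-empty subset of $A$ whose members agree on the coordinates
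$1,\ldots,p-1$. The case $p=1$ says that $A$ shatters $S$. The next fact is a
form of a result of Anstee, R\'onyai and Sali~\cite{ARS2002}, which refines
Pajor's lemma~\cite{P1985}.
\begin{description}
\item[Fact 2:]
$A$ shatters at least $|A|$ sets in order.
\end{description}
The short proofs of Facts 1 and 2 are included in the appendix.

\paragraph{Nets.}
For a distribution $\nu$ on $X$, the \emph{$\nu$-distance} of two concepts is
the $\nu$-probability of the set of points on which they differ. The
symmetric differences of a class of VC-dimension $d$ form a class of
VC-dimension $O(d)$. The $\ve$-net theorem of Haussler and
Welzl~\cite{HW1987}, applied to this class, implies the following.
\begin{description}
\item[Fact 3:]
There is a universal integer $\kappa \ge 1$ with the following property. If
$d \ge 1$, $\VCD(F) \le d$, $0 < \ve < 1$ and $\nu$ is a distribution on $X$,
then there is a set $Y \seq X$ with $|Y| \le \kappa d/\ve^2$ such that any two
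concepts of $F$ that agree on $Y$ have $\nu$-distance at most $\ve$.
\end{description}

\subsection{Local Learners and Their Teachers} \label{subsec:model}

\begin{definition}[Local Learner] \label{def:learner}
A \emph{local learner} for $C$ with initial hypothesis $c_0 \in C$ assigns to
each $h \in C$ a linear order of $C$ that starts with $h$. This order is the
\emph{ranking of $h$}. When the learner holds the hypothesis $h$ and receives
an example, its new hypothesis is the first concept in the ranking of $h$
that is consistent with all examples received so far.
\end{definition}

\begin{definition}[Local Teaching Dimension] \label{def:ltd}
A \emph{teacher} for a local learner assigns to each $c \in C$ a non-empty
sequence of examples, all consistent with $c$, that takes the learner from
$c_0$ to $c$. Its \emph{order} is the length of the longest of these
sequences. We denote by $\LTD(C,c_0)$ the smallest order of a teacher for any
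local learner with initial hypothesis $c_0$.
\end{definition}

In the notation of~\cite{MCVZS2019}, a local learner is the preference
function for which $\sigma(h';H,h)$ is the position of $h'$ in the ranking of
$h$. This function does not depend on the version space $H$. It is
collusion-free in the sense of~\cite[Definition~1]{MCVZS2019}, because $h$
stays the unique most preferred concept for as long as it is consistent.
Hence $\LTD(C,c_0)$ is an upper bound on the teaching dimension of
$\Sigma_{\mathrm{local}}$. That family also permits ties, which are broken
adversarially. The following lower bound, which is the counting form of the
matching bound in~\cite{ST2024}, covers ties as well.

\begin{remark} \label{rem:counting}
If every concept of $C$ can be taught with at most $k$ examples to some
preference-based learner, then $|C| \le \sum_{j=1}^{k}(2|X|)^j$.
\end{remark}

\begin{proof}
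Fix a rule for breaking ties. The sequence of examples then determines the
final hypothesis, so different targets need different sequences.
\end{proof}

\section{Basic Results on Staircases} \label{sec:staircases}

In Section~\ref{subsec:exchange} we prove an exchange property of longest
staircases. In Section~\ref{subsec:size-bound} we bound the size of a class
without long staircases. The two results are combined in
Section~\ref{subsec:clusters}.

\subsection{An Exchange Property} \label{subsec:exchange}

\begin{definition}[Staircase and Signature]
A \emph{staircase of length $L$} in a class $D$ is a sequence
$h_0,\ldots,h_L$ of concepts of $D$ together with examples $z_1,\ldots,z_L$
such that, for each $i \in [L]$, we have $h_i \models z_i$ while $z_i$
eliminates $h_0,\ldots,h_{i-1}$. We call $h_0$ the \emph{head} and
$z_1,\ldots,z_L$ the \emph{selectors}. The \emph{signature} of a concept $c$
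with respect to the staircase is
\[ P(c) = \{i \in [L] : c \models z_i\} \enspace . \]
For $D \neq \eset$, the largest length of a staircase in $D$ is denoted by
$\lambda(D)$.
\end{definition}

The concepts of a staircase are pairwise distinct.

\begin{remark} \label{rem:log}
Every non-empty class $F$ satisfies $\lambda(F) \ge \log|F|$.
\end{remark}

\begin{proof}
If $|F| \ge 2$, there is an example $z$ that eliminates at least half of $F$
but is consistent with some $h \in F$. Take a longest staircase among the
eliminated concepts and append $h$ with selector $z$. The claim follows by
induction.
\end{proof}

\begin{lemma}[Exchange Lemma] \label{lem:exchange}
Fix a longest staircase $h_0,\ldots,h_L$ in $D$. Every non-empty set
$F \seq D \sm \{h_0,\ldots,h_L\}$ satisfies
\[ \Bigl|\bigcup_{c \in F}P(c)\Bigr| \ \ge\ \max\{1,\lambda(F)\} \enspace . \]
\end{lemma}

\begin{proof}
Let $I = \bigcup_{c \in F}P(c)$. Take a longest staircase in $F$ and append
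the concepts $h_i$ with $i \in [L] \sm I$, in their old order and with their
old selectors. These selectors eliminate all of $F$, so the result is a
staircase in $D$. Its length $\lambda(F) + L - |I|$ is at most $L$, and thus
$|I| \ge \lambda(F)$.

Suppose that $P(c) = \eset$ for some $c \in F$. Give $h_0$ a selector that
eliminates $c$. Then $c,h_0,\ldots,h_L$ is a staircase of length $L+1$, which
is impossible.
\end{proof}

\subsection{Classes without Long Staircases} \label{subsec:size-bound}

\begin{theorem} \label{th:size-bound}
There is a universal integer $\alpha \ge 1$ with the following property. If
$d \ge 1$, $\varphi \ge 2$, $\VCD(F) \le d$ and $\lambda(F) \le \varphi$, then
$|F| \le \varphi^{\alpha d}$.
\end{theorem}

The proof uses a game in which large sets of questions must be announced well
in advance. Let $B = 256\kappa$. For every distribution $\nu$ on $X$ and every
$j \ge 0$, fix a list $Y_j(\nu)$ of exactly $dB^{j+1}$ points, with repetitions
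allowed, such that
\begin{equation} \label{eq:net}
\mbox{concepts of $F$ that agree on $Y_j(\nu)$ have $\nu$-distance at most
$4^{-(j+2)}$.}
\end{equation}
Such lists exist by Fact~3, since $\kappa d \cdot 16^{j+2} \le dB^{j+1}$.

The \emph{$K$-round game} is played by a Questioner and a Responder. In round
$t \in [K]$, the Questioner announces a distribution $\nu_t$. The Responder
then labels the points in the lists $Y_{t-s}(\nu_s)$ for $s = 1,\ldots,t$. At
all times, the labels given so far must be consistent with some concept of
$F$. The Responder wins if at least two concepts of $F$ are consistent with
all labels after round $K$. The game has bounded length, so one of the players
has a winning strategy. Theorem~\ref{th:size-bound} will follow from the next
two lemmas.

\begin{lemma} \label{lem:questioner}
If the Questioner has a winning strategy, then $|F| \le (2eB)^{dK}$.
\end{lemma}

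\begin{proof}
A \emph{query} is a triple $q = (s,t,i)$ with $1 \le s \le t \le K$ and
$i \in [dB^{t-s+1}]$. It refers to the $i$-th point of $Y_{t-s}(\nu_s)$, which
is determined in round $s$ and labeled in round $t$. Its \emph{duration} is
$\delta(q) = t-s+1$. Order the queries by increasing $t$, with ties broken in
a fixed way.

For $c \in F$, let $a(c)$ be the vector of answers to all queries when the
Questioner follows the winning strategy and the Responder answers according
to $c$. If $a(c) = a(c')$, then the two plays coincide and both concepts are
consistent with all labels, so $c = c'$. By Fact~2, the set
$A = \{a(c) : c \in F\}$ therefore shatters at least $|F|$ sets of queries in
order.

Let $S$ be one of these sets. For $r \in [K]$, let $S_r$ consist of the
queries $(s,t,i) \in S$ with $s \le r \le t$. Then $S_r$ is shattered by
vectors of $A$ that agree on all answers given before round $r$. The
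corresponding plays share the distributions $\nu_1,\ldots,\nu_r$. Hence each
query in $S_r$ refers to the same point in all of these plays. These points
are pairwise distinct and form a set shattered by $F$, which gives
$|S_r| \le d$. Consequently,
\[ \sum_{q \in S}\delta(q) \ =\ \sum_{r=1}^{K}|S_r| \ \le\ dK \enspace . \]

It remains to count the sets of queries with total duration at most $dK$.
There are at most $KdB^\delta$ queries of duration $\delta$. The number of
such sets is therefore at most
\[
(2B)^{dK}\prod_q\Bigl(1+(2B)^{-\delta(q)}\Bigr) \ \le\
(2B)^{dK}\exp\Bigl(Kd\sum_{\delta \ge 1}2^{-\delta}\Bigr) \ =\ (2eB)^{dK}
\enspace . \qedhere
\]
\end{proof}

The next proof first builds a binary tree whose subtrees are homogeneous
towards each other, as is customary in Erd\H{o}s--Hajnal
arguments~\cite{EH1989,FPS2019}.

\begin{lemma} \label{lem:responder}
If the Responder has a winning strategy, then $\lambda(F)+1 \ge (9/8)^K$.
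\end{lemma}

\begin{proof}
We build a complete binary tree of depth $K$. Each node $u$ of depth $t$
stands for a play of $t$ rounds in which the Responder follows the winning
strategy, and the plays of its two children extend this play. Let $V_u$ be the
set of concepts of $F$ that are consistent with the play of $u$. For a leaf
$a$, we have $|V_a| \ge 2$. We fix two concepts of $V_a$, called the
\emph{concepts of $a$}, and a point $x_a$ on which they differ.

If the path from $u$ down to a leaf $a$ makes $l$ left turns and $r$ right
turns, we put $w_u(a) = (1/2)^l(3/4)^r$. Along with the subtree of a node $u$
of depth $t$, we construct a set $\Lambda_u$ of leaves below $u$ with two
properties:
\begin{itemize}
\item[(a)]
$\sum_{a \in \Lambda_u}w_u(a) \ge (9/8)^{K-t}$.
\item[(b)]
If $a \in \Lambda_u$ and the path from $u$ to $a$ turns left at a node $v$,
then all concepts of all leaves below the right child of $v$ assign the same
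label to $x_a$.
\end{itemize}
For a leaf $u$, take $\Lambda_u = \{u\}$. Now let $t<K$. The left child $u_0$
is obtained by announcing an arbitrary distribution in round $t+1$. We
construct its subtree and $\Lambda_{u_0}$ first. Let $\nu$ be the distribution
of $x_a$ when $a \in \Lambda_{u_0}$ is drawn with probability proportional to
$w_{u_0}(a)$. The right child $u_1$ is obtained by returning to the play of
$u$ and announcing $\nu$ in round $t+1$. We then construct its subtree and
$\Lambda_{u_1}$.

\begin{description}
\item[Claim:]
Outside a set of points of $\nu$-probability at most $1/4$, all concepts of
all leaves below $u_1$ agree.
\item[Proof of the Claim:]
Choose a representative in $V_v$ for each node $v$ in the subtree of $u_1$.
Compare it with the representatives of the two children of $v$ or, if $v$ is a
leaf, with the two concepts of $v$. All of these concepts lie in $V_v$. If $v$
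is $j$ levels below $u_1$, then the concepts of $V_v$ agree on $Y_j(\nu)$.
By~(\ref{eq:net}), the points on which some compared pair differs have total
probability at most $\sum_{j \ge 0}2^j \cdot 2 \cdot 4^{-(j+2)} = 1/4$. On all
other points, the concepts of the leaves agree with the representative of
$u_1$.
\end{description}
Let $\Lambda_u$ consist of $\Lambda_{u_1}$ and of those $a \in \Lambda_{u_0}$
for which $x_a$ lies outside the exceptional set of the claim. Then (b) holds.
Property (a) follows from $\frac12 \cdot \frac34 + \frac34 = \frac98$.

Now let $u$ be the root. Consider a leaf $a \in \Lambda_u$ whose path makes
$l$ left turns and $r$ right turns. By (b), each left turn determines a label
for $x_a$. Let $y_a$ be a label that is determined by at most $l/2$ of the
left turns, and call these turns \emph{bad for $a$}. Let $z_a = (x_a,y_a)$,
and let $h_a$ be the concept of $a$ that is consistent with $z_a$.

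Cut every edge that leads to a right child independently with probability
$1/4$. We \emph{select} $a \in \Lambda_u$ if no edge on its path is cut and if,
at every turn that is bad for $a$, the edge to the right child is cut. This
happens with probability at least $(3/4)^r(1/4)^{l/2} = w_u(a)$. By (a), some
outcome has at least $(9/8)^K$ selected leaves.

Let $a$ and $b$ be selected, with $a$ to the left of $b$. At the node where
their paths separate, the edge to the right child is not cut, because $b$ is
selected. This turn is therefore not bad for $a$, and $z_a$ eliminates $h_b$.
Listing the selected leaves from right to left, we obtain a staircase.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size-bound}]
Let $K$ be the least integer with $(9/8)^K > \varphi+1$. Since $(9/8)^6 > 2$
and $\varphi \ge 2$, we have $K \le 6\log(\varphi+1)+1 \le 13\log\varphi$. By
Lemma~\ref{lem:responder}, the Responder has no winning strategy. By
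Lemma~\ref{lem:questioner}, we get $|F| \le (2eB)^{dK} \le \varphi^{\alpha d}$
with $\alpha = \lceil 13\log(2eB) \rceil$.
\end{proof}

\subsection{A Partition into Light Clusters} \label{subsec:clusters}

\begin{lemma}[Cluster Lemma] \label{lem:clusters}
Let $d \ge 1$, $\VCD(D) \le d$ and $m = (\alpha+2)d$. Fix a longest staircase
in $D$. Let $R \seq D$ be a set of concepts that do not occur in the staircase
and whose signatures have size at least $2$. Then $R$ can be partitioned into
\emph{clusters} $Q_1,Q_2,\ldots$ such that the following holds for every $j$:
\begin{enumerate}
\item
$\sum_{c \in Q_j}|P(c)|^{-m} \le 1$.
\item
There is a set of at most $d$ examples with which every concept of $Q_j$, but
no concept of $Q_{j+1} \cup Q_{j+2} \cup \ldots$, is consistent.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $R \neq \eset$. It suffices to find $Q_1$, because the
argument can then be repeated for $R \sm Q_1$.

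Let $\mathcal{P} = \{P(c) : c \in R\}$. By Lemma~\ref{lem:exchange}, the set
$F$ of concepts of $R$ with a given signature $P \in \mathcal{P}$ satisfies
$\lambda(F) \le |P|$. By Theorem~\ref{th:size-bound}, there are at most
$|P|^{\alpha d}$ such concepts.

Let $\mathcal{S}$ be the family of index sets that are shattered by
$\mathcal{P}$. Fact~2 gives $|\mathcal{S}| \ge |\mathcal{P}|$. If
$S \in \mathcal{S}$, then the selectors with index in $S$ lie on distinct
points, and these points are shattered by $D$. Hence $|S| \le d$. Moreover,
the set $R_S = \{c \in R : S \seq P(c)\}$ is not empty. A signature $P$ has at
most $(|P|+1)^d \le |P|^{2d}$ subsets of size at most $d$. It follows that
\[
\sum_{S \in \mathcal{S}}\ \sum_{c \in R_S}|P(c)|^{-m} \ \le\
\sum_{P \in \mathcal{P}}|P|^{\alpha d} \cdot |P|^{2d} \cdot |P|^{-m} \ =\
|\mathcal{P}| \ \le\ |\mathcal{S}| \enspace .
\]
Thus the inner sum is at most $1$ for some $S \in \mathcal{S}$. Take
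$Q_1 = R_S$ and the selectors with index in $S$.
\end{proof}

\section{Local Teaching and Saturating Matchings} \label{sec:main}

\begin{theorem} \label{th:main}
Let $\alpha$ be the universal constant from Theorem~\ref{th:size-bound}. For
every class $C$ and every $c_0 \in C$,
\[ \LTD(C,c_0) \ \le\ (9\alpha+19) \cdot \VCD(C) \enspace . \]
\end{theorem}

\begin{proof}
Let $d = \VCD(C)$ and $m = (\alpha+2)d$, and fix a linear order on $X$. We
construct a learner and a teacher of order at most $9m+d = (9\alpha+19)d$. In
Stage~1 we build a tree of staircases through which the learner can be
steered. In Stage~2 we distribute the remaining concepts over the tree by
means of a saturating matching. In Stage~3 we route them to the bottom of the
tree, and in Stage~4 we teach them from there. Only an initial segment of each
ranking will be specified; the rest is arbitrary.

\paragraph{Stage 1: the tree.}
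Each node $v$ carries a set $C_v \seq C$ and a concept $g_v \in C_v$. The root
has depth $0$ and carries $C$ and $c_0$. During the construction, concepts are
marked as \emph{used}. At the start, only $c_0$ is used.

We process the nodes of depth less than $2m$ one after another, in
breadth-first order. To process $v$, do the following for each $x \in X$. Let
$D_{v,x}$ be the set of currently unused concepts of $C_v$ whose first point
of disagreement with $g_v$ is $x$. If $D_{v,x} \neq \eset$, choose a longest
staircase $H_{v,x}$ in $D_{v,x}$, say with concepts $h_0,\ldots,h_L$ and
selectors $z_1,\ldots,z_L$. Mark $h_0,\ldots,h_L$ as used. For each
$i \in [L]$, create a child $v'$ of $v$ with
\[
g_{v'} = h_i \quad\mbox{and}\quad C_{v'} = \{c \in D_{v,x} : c \models z_i\}
\enspace .
\]
We say that the step from $v$ to $v'$ uses \emph{index $i$} of the staircase
$H_{v,x}$. The sets $C_v$ shrink along each path. The sets of different
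children may overlap, and this overlap is what gives the teacher a choice.

Every used concept has exactly one role: it is $g_v$ for one node $v$, or it
is the head of one staircase. We may therefore define rankings as follows.
\begin{itemize}
\item
If $v$ has depth less than $2m$, the ranking of $g_v$ starts with $g_v$,
followed by the heads of the staircases $H_{v,x}$ in decreasing order of $x$.
\item
The ranking of the head $h_0$ of a staircase $h_0,\ldots,h_L$ starts with
$h_0,\ldots,h_L$.
\end{itemize}

\begin{description}
\item[Claim 1:]
For each node $v$ of depth $s$, some sequence of $2s$ examples, consistent
with every concept of $C_v$, takes the learner to $g_v$. If $H_{v,x}$ exists,
one further example, consistent with every concept of $D_{v,x}$, takes it to
the head of $H_{v,x}$.
\item[Proof of Claim 1:]
For the root, take the empty sequence. Suppose that the learner has been taken
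to $g_v$. The example $(x,1-g_v(x))$ is consistent with all of $D_{v,x}$. It
eliminates $g_v$, and it eliminates the head of $H_{v,x'}$ for every $x'>x$,
because that head agrees with $g_v$ on $x$. The head of $H_{v,x}$ lies in
$D_{v,x} \seq C_v$ and is consistent with all examples so far, so the learner
moves there. Next, the selector $z_i$ eliminates $h_0,\ldots,h_{i-1}$, whereas
$h_i \in D_{v,x}$ is consistent with all examples. The learner thus moves to
$h_i = g_{v'}$. All examples used are consistent with every concept of
$C_{v'}$.
\end{description}
In particular, every used concept is taught with at most $4m$ examples. (For
$c_0$, take any one example that is consistent with it.)

Let $U$ be the set of concepts that are unused when the tree is complete.
Suppose that $v$ has depth less than $2m$ and that $c \in U \cap C_v$. Since
$c \neq g_v$ and $c$ was unused when $v$ was processed, $c$ lies in exactly
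one set $D_{v,x}$. The children $v'$ with $c \in C_{v'}$ correspond to the
indices in the signature of $c$ with respect to $H_{v,x}$. By
Lemma~\ref{lem:exchange}, there is at least one such child.

\paragraph{Stage 2: the matching.}
For every staircase $H_{v,x}$, apply Lemma~\ref{lem:clusters} to the set of
concepts of $U \cap D_{v,x}$ whose signatures have size at least $2$. This
gives the \emph{clusters of $H_{v,x}$}.

Let $v$ be a node of depth $m$ and let $c \in U \cap C_v$. The path to $v$
uses $m$ staircases. Let $\varphi_s(c,v)$ be the size of the signature of $c$
with respect to the $s$-th of them, and put
\[ p(c,v) = \prod_{s=1}^{m}\frac{1}{\varphi_s(c,v)} \enspace . \]
This is the probability of reaching $v$ in a random walk from the root that
always moves to a uniformly chosen child whose set contains $c$. Hence, for
every $c \in U$, the numbers $p(c,v)$ sum to $1$.

We define a bipartite graph between $U$ and a set of \emph{slots}. Each pair
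$(c,v)$ as above contributes one edge, of weight $p(c,v)$.
\begin{description}
\item[Case 1:] $\varphi_s(c,v) = 1$ for some $s \in [m]$. \\
The edge joins $c$ to a slot $(v,c)$ that has no other neighbor.
\item[Case 2:] $\varphi_s(c,v) \ge 2$ for all $s \in [m]$. \\
Let $t$ be the first index that minimizes $\varphi_t(c,v)$. Let $Q$ be the
cluster containing $c$ among the clusters of the $t$-th staircase on the path
to $v$. The edge joins $c$ to the slot $(v,t,Q)$.
\end{description}
In Case 2, the choice of $t$ gives $p(c,v) \le \varphi_t(c,v)^{-m}$. By
Lemma~\ref{lem:clusters}, the total weight at the slot $(v,t,Q)$ is therefore
at most
\[ \sum_{c \in Q}|P(c)|^{-m} \ \le\ 1 \enspace , \]
where $P$ denotes the signature with respect to that $t$-th staircase. A slot
from Case~1 also has weight at most $1$. By Fact~1, there is a $U$-saturating
matching $M$. If $M$ matches $c$ with $(v,t,Q)$, we say that $c$ has
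\emph{type $t$}.

Concepts with the same node $v$ and the same type lie in different clusters of
one staircase, so they can be ranked in such a way that $d$ examples
distinguish each of them from its predecessors. The next stage serves to
separate concepts of different types.

\paragraph{Stage 3: separating the types.}
Route each $c \in U$ from the node of its slot down to depth $2m$, always
moving to a child whose set contains $c$. We number these steps
$m+1,\ldots,2m$. If $c$ has type $t$, then step $m+t$ uses the \emph{largest}
index in the current signature of $c$, and every other step uses the
\emph{smallest} one. A concept without a type always uses the smallest index.
For a node $u$ of depth $2m$, let $T_u \seq C_u$ be the set of concepts routed
to $u$. The sets $T_u$ are pairwise disjoint and their union is $U$.

\begin{description}
\item[Claim 2:]
$T_u$ has a linear order $\prec$ such that, for every $c \in T_u$, all
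concepts $c' \prec c$ can be eliminated by at most $5m+d-1$ examples that are
consistent with $c$.
\item[Proof of Claim 2:]
Call $c \in T_u$ \emph{exceptional} if its signature has size $1$ for one of
the $2m$ staircases on the path to $u$. This signature must then be $\{i\}$,
where $i$ is the index used by the path. By Lemma~\ref{lem:exchange} and
Remark~\ref{rem:log}, at most two concepts of $T_u$ have this signature. Hence
at most $4m$ concepts are exceptional. Every other concept of $T_u$ has a
type, because the concepts matched in Case~1 are exceptional.

Put the exceptional concepts first, in any order, and group the others by
type. The concepts of type $t$ share the ancestor of $u$ at depth $m$ and have
different $M$-partners. They therefore lie in different clusters of the $t$-th
staircase on the path. Order them by decreasing cluster number.

Let $c \in T_u$. The exceptional predecessors of $c$ are eliminated by one
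example each, that is, by at most $4m$ examples. If $c$ is exceptional, we are
done. Otherwise let $t$ be its type. By Lemma~\ref{lem:clusters}, at most $d$
examples eliminate the non-exceptional predecessors of type $t$.

Finally consider a type $t' \neq t$, and let $i$ be the index used in step
$m+t'$ of the path to $u$. For the staircase of this step, $i$ is the smallest
index in the signature of $c$. As $c$ is not exceptional, it is consistent
with a selector $z_j$ with $j>i$. For each concept of type $t'$ in $T_u$, on
the other hand, $i$ is the largest index in its signature. The single example
$z_j$ thus eliminates all concepts of type $t'$ in $T_u$. This accounts for
$m-1$ further examples.
\end{description}

\paragraph{Stage 4: the remaining rankings.}
Let $u$ have depth $2m$. No ranking has been defined so far for $g_u$ or for
the concepts of $T_u$. For each $h \in \{g_u\} \cup T_u$, let the ranking of
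$h$ start with $h$, followed by $T_u \sm \{h\}$ in the order $\prec$.

To teach $c \in T_u$, first present the $4m$ examples from Claim~1 that lead
to $g_u$. Then present an example that is consistent with $c$ and eliminates
$g_u$. Since $c$ itself remains consistent, the learner moves to the
$\prec$-first consistent concept of $T_u$. Its hypothesis keeps this property
under all further examples that are consistent with $c$: a hypothesis that
survives is still the first one, and an eliminated hypothesis is replaced by
the first survivor. The examples from Claim~2 therefore take the learner to
$c$. In total, at most $4m+1+(5m+d-1) = 9m+d$ examples are presented.
\end{proof}

\section{On the Worst-Case Complexity of Local Teaching} \label{sec:worst-case}

We now determine the worst case, up to constant factors, for a given
VC-dimension and for a given number of concepts.

\subsection{Classes of a Given VC-Dimension} \label{subsec:optimal-vc}

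\begin{corollary}
The largest teaching dimension of $\Sigma_{\mathrm{local}}$ over all finite
classes of VC-dimension $d$ is $\Theta(d)$. The same holds for $\LTD$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:main}. The subsets of $[n]$ of size at most
$d$ form a class of VC-dimension $d$ with at least $\binom{n}{d}$ concepts.
For fixed $d$ and large $n$, this exceeds $\sum_{j<d}(2n)^j$. By
Remark~\ref{rem:counting}, at least $d$ examples are needed.
\end{proof}

Hanneke and Shaeiri~\cite[Theorem~1]{HS2026} construct, for every sufficiently
large $d$, a finite class of VC-dimension $d$ whose $\RTD$ and $\NCTD$ are both
$\Omega(d^2)$. Applying Theorem~\ref{th:main} to these classes gives the
following separation.

\begin{corollary}
For every sufficiently large $d$, there is a class $C$ of VC-dimension $d$
with $\NCTD(C) = \Omega(d^2)$ and $\LTD(C,c_0) = O(d)$ for all $c_0 \in C$.
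\end{corollary}

\subsection{Classes of a Given Size} \label{subsec:size}

\begin{theorem}
If $|C| = N$, then $\LTD(C,c_0) \le (2+o(1))\log N/\log\log N$ for every
$c_0 \in C$. If $C$ is the powerset of $[n]$, then
$\LTD(C,c_0) = \Theta(n/\log n)$.
\end{theorem}

\begin{proof}
Suppose that the learner holds a hypothesis $g$, that the target lies in a set
$R \not\ni g$ of at most $r$ concepts that are consistent with the examples so
far, and that the rankings of $g$ and of the concepts of $R$ may still be
chosen. Let $f(r)$ be the number of further examples needed in the worst case.
Eliminating one concept at a time shows that $f(r) \le r$.

Let $r \ge 4$ and $q = \lceil r/\log r \rceil$. As in Stage~1 above, split $R$
according to the first point of disagreement with $g$, choose a longest
staircase in each part, and define the rankings of $g$ and of the heads. Let
$F$ be a non-empty set of concepts from one part that do not occur in its
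staircase. By Lemma~\ref{lem:exchange} and Remark~\ref{rem:log}, the union of
their signatures has size at least $\max\{1,\log|F|\} \ge |F|/q$. We apply
Hall's theorem with $q$ copies of each selector. It assigns every concept
outside the staircases to a selector in its signature, with at most $q$
concepts per selector. Two examples take the learner to the staircase concept
of that selector. The resulting subproblems involve pairwise disjoint sets of
concepts. Hence
\[ f(r) \ \le\ 2 + f\bigl(\lceil r/\log r \rceil\bigr) \enspace . \]

As long as $\log r \ge \log N/(\log\log N)^2$, each application of this
recursion lowers $\log r$ by at least $(1-o(1))\log\log N$. From then on, each
application still lowers $r$ by a constant factor, so
$o(\log N/\log\log N)$ further applications suffice. This proves the upper
bound. For the powerset, Remark~\ref{rem:counting} gives
$2^n \le (2n)^{k+1}$ with $k = \LTD(C,c_0)$, and hence
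$k = \Omega(n/\log n)$.
\end{proof}

\paragraph{Open Problems and Future Work.}
The constant in Theorem~\ref{th:main} is large, and we have not tried to
optimize it. How close to $1$ can it be brought? Our construction uses longest
staircases, and we do not claim that it is efficient. Can rankings that admit
a teacher of order $O(d)$ be computed in time polynomial in $|C|$ and $|X|$?
Finally, our learner has a separate ranking for each concept. Does a linear
bound persist if the number of different rankings, apart from the position of
the current hypothesis, is bounded by a function of $d$?

\appendix

\section{Proof of Facts 1 and 2}

\begin{proof}[Proof of Fact 1]
The edges incident with a set $F \seq V_1$ have total weight $|F|$. Each
vertex of $V_2$ receives at most $1$ of this weight, so $F$ has at least $|F|$
neighbors. Hall's theorem applies.
\end{proof}

\begin{proof}[Proof of Fact 2]
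We use induction on $n$. The cases $A = \eset$ and $n=0$ are trivial. For
$b \in \{0,1\}$, let $A_b$ consist of the vectors of $A$ with first coordinate
$b$, restricted to the coordinates $2,\ldots,n$. Let $\mathcal{G}_b$ be the
family of sets that $A_b$ shatters in order. Then $A$ shatters every
$S \in \mathcal{G}_0 \cup \mathcal{G}_1$ in order. If
$S \in \mathcal{G}_0 \cap \mathcal{G}_1$, then $A$ also shatters $S \cup \{1\}$
in order. Indeed, the condition for $p=1$ holds because both $A_0$ and $A_1$
shatter $S$, and the conditions for $p \ge 2$ are the same as for $S$.
Altogether we have found
\[
|\mathcal{G}_0 \cup \mathcal{G}_1| + |\mathcal{G}_0 \cap \mathcal{G}_1| \ =\
|\mathcal{G}_0| + |\mathcal{G}_1| \ \ge\ |A_0|+|A_1| \ =\ |A|
\]
different sets.
\end{proof}

\end{document}
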